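# A short proof of dictionary recovery for shallow binomial auto-encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Tolooshams, Song, Temereanca and Ba that a shallow binomial auto-encoder, trained by normalized gradient descent, recovers the dictionary of its generative model. The proof rests on an exact identity that turns each gradient step into a perturbed step of the power method. We 1) prove an explicit descent inequality from two elementary lemmas, 2) deduce the published bound under fewer assumptions than its original proof uses, and 3) show by example that a restriction on the parameters, left implicit in that proof, cannot be removed. Two of the printed assumptions contradict each other. We use neither of them.

## 1. Introduction

Weight-tied auto-encoders have been analyzed in two lines of work. In the first, they are algorithms for dictionary learning. Arora et al. (2015) proved descent for sparse coding by showing that the expected gradient correlates with the dictionary error. Rangamani et al. (2018) studied the gradient of a ReLU auto-encoder near the true dictionary, and Nguyen et al. (2019) proved descent for linear generative models. Tolooshams et al. (2020, Theorem 4.1), henceforth TSTB, extended this to binomial data and the shallow exponential auto-encoder (SEA). Later work treats group sparsity (Theodosis et al., 2021) and deeper encoders (Tolooshams & Ba, 2022) for linear models.

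The proof of TSTB is the only one we know for their theorem. It splits the gradient into six expectations and bounds sums over pairs and triples of atoms. It then invokes a descent theorem of Arora et al. and a normalization lemma of Nguyen et al.

In the second line of work, auto-encoders perform principal component analysis. A single tied linear unit follows Oja's rule (Oja, 1982; Xu, 1993; Kunin et al., 2019). That rule is a form of the power method, which tolerates perturbations (Hardt & Price, 2014). It is also known that an atom can be estimated as the top eigenvector of the covariance of the samples containing it (Arora et al., 2014). We apply these ideas to the SEA. From Arora et al. (2015) and Nguyen et al. we keep the device of conditioning on the support and averaging over the other atoms.

Our contributions are the following.

**An exact form of the gradient.** The gradient of each active unit is Oja's term plus interference. In Oja's term the bias affects only the component along the current weight vector, so it merely rescales the step. No condition tying the bias to the dictionary error is needed.

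**Descent from two lemmas.** One second-moment estimate bounds all the interference, and one planar calculation gives the contraction. Neither uses incoherence, or independence or symmetry of the code.

**Range of validity.** We derive the bound of TSTB and show that the restriction on the parameters in their proof cannot be dropped.

## 2. Problem Formulation

**Generative model.** Let $A\in\mathbb R^{n\times p}$ have columns $a_i$. Let $x\in\mathbb R^p$ be a random code that vanishes outside a set $S$ of size $s$, where $1\le s<n\le p$. As in TSTB, both the number of examples and the number of Bernoulli trials per example tend to infinity. The network therefore sees $\mu=\sigma(Ax)$, where $\sigma$ is the entrywise sigmoid.

Put $\psi(u)=4\sigma(u)-2=2\tanh(u/2)$. Since $|\psi(u)|\le|u|$ and $|\psi(u)-u|\le u^2$, every vector $v$ satisfies
$$
\|\psi(v)\|\le\|v\|,\qquad \|\psi(v)-v\|\le\|v\|^2. \tag{1}
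$$
Norms are Euclidean for vectors and spectral for matrices.

**Architecture and training.** With weights $W\in\mathbb R^{n\times p}$ and biases $b\ge0$, the SEA computes
$$
y=4(\mu-\tfrac12)=\psi(Ax),\qquad h=\mathrm{ReLU}_b(W^{\mathsf T}y)=\max(W^{\mathsf T}y-b,\,0).
$$
Its loss is $-\mu^{\mathsf T}Wh+\mathbf 1^{\mathsf T}\log(1+e^{Wh})$. The derivative of the loss in $Wh$ is $r/4$, where $r=\psi(Wh)-y$. The approximate gradient takes $\mathbb 1_{h_i\ne0}$ as the derivative of the activation. For the column $w_i$ it is
$$
g_i=\tfrac14\,\mathbb E\,G_i,\qquad G_i=\mathbb 1_{h_i\neq0}\big(h_i\,r+(w_i^{\mathsf T}r)\,y\big). \tag{2}
$$
The update is $w_i^{(l+1)}=\mathrm{normalize}(w_i^{(l)}-\kappa g_i)$, where $\mathrm{normalize}(0)$ may be any unit vector.

Beyond (2), we use only that $|h_j|\le|w_j^{\mathsf T}y|$. Our theorems thus also hold for soft and hard thresholding.

**Assumptions.** Labels (A1)–(A14) refer to TSTB. As there, conditions on $W$ and $h$ are standing assumptions at each iteration. Asymptotic notation refers to $p\to\infty$ with $\xi>0$ fixed.

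- **(B1)** $S$ is a uniformly random $s$-subset of $[p]$. For $j\in S$, we have $|x_j|\le C=O(p^{-1/3-\xi})$ and $\mathbb E[x_j^2\mid S]=\nu>0$.
- **(B2)** $A$ and $W$ have unit columns, $\|w_i-a_i\|\le1$ for all $i$, and $\|A\|,\|W\|=O(\sqrt{p/n})$.
- **(B3)** $\operatorname{supp}h=S$ with probability $1-O(p^{-4})$.

Assumption (B1) is part of (A1)–(A3). Assumption (B2) comes from (A5)–(A7), (A11) and (A13). The proof of TSTB needs the smaller radius $1/\sqrt2$ in place of $1$. Assumption (B3) is (A4), whose "high probability" we read as superpolynomially small failure probability, following Nguyen et al.

For the ReLU, (A2) also requires a non-negative code, while (A3) requires a symmetric density with mean zero. No distribution does both, so the theorem as printed is vacuous. We impose neither requirement, so our results apply whichever one is deleted. We also omit incoherence (A8) and the bias condition (A14).

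## 3. Theory for dictionary recovery

Choose $K\ge1$ and $\varepsilon\ge0$ so that, at each iteration, $\|A\|,\|W\|\le K\sqrt{p/n}$ and the event
$$
\mathcal E=\{\operatorname{supp}h=S,\ \ \|A_S\|\le K,\ \ \|W_S\|\le K\}
$$
has probability at least $1-\varepsilon$. Define
$$
t=\frac{\kappa\nu s}{4p},\qquad \delta=\frac t{30},\qquad \rho^2=K^{12}\Big(\frac{s^2}{n}+s^2C^2\Big).
$$
We allow every learning rate with $0<t\le3/2$. For large $p$ this includes every $\kappa=O(p/s)$, because $\nu\le C^2\to0$. It also includes the rate chosen in the proof of TSTB, for which $t<4/3$.

**Theorem 3.1.** *Assume (B1) and (B2). There is an absolute constant $c$ such that, for every iteration $l$ and every $i$,*
$$
\|w_i^{(l+1)}-a_i\|^2\le(1-\delta)\|w_i^{(l)}-a_i\|^2+c\,\big(t\rho^2+\kappa\,p^2sC^2\varepsilon\big). \tag{3}
$$

Summing the recursion gives
$$
\|w_i^{(L)}-a_i\|^2\le(1-\delta)^L\|w_i^{(0)}-a_i\|^2+O\big(\rho^2+p^3C^2\varepsilon/\nu\big).
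$$
For instance, take $K=O(1)$, $\nu\asymp C^2$ and $\varepsilon=O(p^{-4})$. Each column then converges geometrically to within $O(s/\sqrt n+sC)$ of its atom.

We now state the theorem of TSTB. Put $\theta=(s/n)\,p^{4\xi-2/3}$.

**Theorem 3.2.** *Assume (B1)–(B3). For every iteration $l$ and every $i$,*
$$
\|w_i^{(l+1)}-a_i\|^2\le(1-\delta)\|w_i^{(l)}-a_i\|^2+\kappa\cdot O\!\left(\frac{\max(s^2,\ s^3/p^{2/3+2\xi})}{p^{1+6\xi}}\right) \tag{4}
$$
*in each of the following cases.*

*(a) There is no further assumption, and $O(\cdot)$ may hide a factor $\nu^{-2}$.*

*(b) $\theta=O((\log p)^{-12})$. This is automatic when $\xi<1/6$.*

*(c) $\theta=O(1)$ and $\|A_S\|,\|W_S\|=O(1)$.*

*In (b) and (c) the implied constant does not depend on $\nu$.*

TSTB suppress powers of $\nu$ in both their learning rate and their error term. Case (a) is their statement under that convention. The convention is generous, since $\nu\to0$, and cases (b) and (c) do without it.

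Case (c) covers every setting in which the original argument applies. The bound on $A_S$ is in (A6). That argument also uses $\|W_S\|=O(1)$, and it absorbs a term $O(s^2/(np))$ into $O(\max(C^3s^{3/2},C^4s^2))$. This absorption forces $\theta=O(1)$, as we check in Appendix B.

With constants independent of $\nu$, we do not prove (4) for unrestricted $\theta$, because it is false.

**Proposition 3.3.** *Fix $\xi>1/6$ and $s=2$. Let $n\le p$ satisfy $n/\log p\to\infty$ and $\theta\to\infty$. There are $A,W,b$ and a non-negative code satisfying (B1)–(B3), (A4)–(A14) and $\|W_S\|=O(1)$ for which the step from $W$ violates (4) for large $p$. This holds for every fixed implied constant, every $0<t\le3/2$ and every $\delta\ge0$.*

Such $n$ exist for each $\xi>1/6$: a small enough power of $p$ will do. All proofs are in the Appendix.

## 4. Conclusion

We showed that a normalized gradient step of the binomial SEA is a perturbed power step toward the corresponding atom. This reduces dictionary recovery to a second-moment bound and a planar calculation. It also exposes an interference term that the published bound omits when $\theta$ is large. Like the original result, ours is local, concerns the infinite-data limit, and assumes code consistency and nearness along the iterates.

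---

# Appendix

## A. Gradient dynamics of the SEA

### A.1. Gradient derivation

Fix an iteration and an index $i$. Write $w=w_i$, $a=a_i$ and $\tau=w^{\mathsf T}a$. By (B2), $\tau\in[\frac12,1]$.

Remove the contribution of atom $i$ from the input and from the reconstruction:
$$
y'=y-x_ia,\qquad z=\psi(Wh)-h_iw.
$$
Substitute $r=h_iw+z-y$ in (2). Since $\|w\|=1$, the terms $\pm h_iy$ cancel. Whenever $h_i\neq0$, we obtain exactly
$$
G_i=\underbrace{h_i^2\,w-(w^{\mathsf T}y)\,y}_{\text{Oja's term}}+\underbrace{h_i\,z+(w^{\mathsf T}z)\,y}_{\text{interference}}. \tag{5}
$$
The vectors $y'$ and $z$ need not be short. We only need their projections on two fixed directions to be small on average.

### A.2. Gradient dynamics

**Lemma A.1.** *There are $m\in[0,\tau^2]$ and vectors $\zeta,\gamma$ such that*
$$
g_i=\frac{\nu s}{4p}\,(mw-\tau a+\zeta)+\gamma,\qquad \|\zeta\|\le32(\rho+\rho^2),\qquad\|\gamma\|\le p^2sC^2\varepsilon .
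$$

*Proof.* Put $H=\min(h_i^2,\tau^2x_i^2)$ and $R=G_i-(Hw-\tau x_i^2a)$. Let $\mathbb E_i$ denote expectation given $i\in S$. We have $\mathbb Ex_i^2=\nu s/p$, and $R=0$ on $\mathcal E\cap\{i\notin S\}$. So the decomposition holds with
$$
m=\frac{\mathbb EH}{\mathbb Ex_i^2}\in[0,\tau^2],\qquad \zeta=\frac1\nu\,\mathbb E_i[\mathbb 1_{\mathcal E}R],\qquad\gamma=\frac14\,\mathbb E[\mathbb 1_{\mathcal E^c}R].
$$

Unit columns give $\|A\|,\|W\|\le\sqrt p$. Hence $\|y\|^2\le psC^2$, $|h_i|\le\|y\|$ and $\|r\|\le(p+1)\|y\|$ always hold. Thus $\|R\|\le2(p+1)psC^2+2C^2\le4p^2sC^2$, which bounds $\gamma$.

To bound $\zeta$, fix a unit vector $u$ and work on $\mathcal E\cap\{i\in S\}$. Let
$$
D=\max_{v\in\{u,w\}}\max\big(|v^{\mathsf T}y'|,\ |v^{\mathsf T}z|\big).
$$
Then $|h_i|\le|w^{\mathsf T}y|\le\tau|x_i|+D$ and $|u^{\mathsf T}y|\le|x_i|+D$. By (5),
$$
R=(h_i^2-H)\,w-\big[(w^{\mathsf T}y)y-\tau x_i^2a\big]+h_iz+(w^{\mathsf T}z)y .
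$$
Since $y=x_ia+y'$, each of these four terms has inner product with $u$ at most $2|x_i|D+D^2$ in absolute value. Therefore
$$
|u^{\mathsf T}R|\le8|x_i|D+4D^2. \tag{6}
$$

With $T=S\setminus\{i\}$, we have
$$
y'=A_Tx_T+\big(\psi(Ax)-Ax\big),\qquad z=W_Th_T+\big(\psi(Wh)-Wh\big).
$$
On $\mathcal E$, we also have $\|Ax\|\le K\|x\|$, $\|h\|\le\|W_S^{\mathsf T}y\|\le K^2\|x\|$ and $\|Wh\|\le K^3\|x\|$. So (1) gives
$$
D\le K^2N\|x\|+K^6\|x\|^2,\qquad\text{where } N=\max_{v\in\{u,w\}}\max\big(\|A_T^{\mathsf T}v\|,\ \|W_T^{\mathsf T}v\|\big).
$$
Given $i\in S$, every other index lies in $T$ with probability at most $s/p$. For a fixed unit vector $v$, this yields
$$
\mathbb E_i\|W_T^{\mathsf T}v\|^2\le\frac sp\,\|W^{\mathsf T}v\|^2\le\frac{K^2s}{n}.
$$
The same holds for $A$, so $\mathbb E_iN^2\le4K^2s/n$. Now $N$ depends only on $S$, while $\mathbb E[\|x\|^2\mid S]=s\nu$ and $\|x\|^2\le sC^2$. Hence
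$$
\mathbb E_i[\mathbb 1_{\mathcal E}D^2]\le 8K^6\nu\,\frac{s^2}{n}+2K^{12}\nu\,s^2C^2\le8\nu\rho^2 .
$$
By (6), Cauchy–Schwarz and $\mathbb E_ix_i^2=\nu$, we get $|u^{\mathsf T}\zeta|\le8\sqrt8\,\rho+32\rho^2$ for every unit $u$. ∎

**Lemma A.2.** *Let $0<t\le3/2$ and $m\in[0,\tau^2]$, and let $\Delta$ be any vector. Then $w^+=\mathrm{normalize}\big(w-t(mw-\tau a)-\Delta\big)$ satisfies*
$$
\|w^+-a\|\le(1-t/30)\,\|w-a\|+2\|\Delta\|.
$$

*Proof.* Write $w-t(mw-\tau a)=\lambda v$, where
$$
\lambda=1+t(\tau^2-m)\in[1,\tfrac52],\qquad v=w+\beta(a-\tau w),\qquad\beta=\frac{t\tau}\lambda\in[\tfrac t5,\tfrac32].
$$
Let $d=\|w-a\|$. The vector $a-\tau w$ is orthogonal to $w$ and has squared norm $1-\tau^2=\frac{1+\tau}2d^2\ge\frac34d^2$. Hence $\|v\|\ge1$ and
$$
\|v-a\|^2=d^2-\beta(2-\beta)(1-\tau^2)\le\Big(1-\frac{3t}{40}\Big)d^2\le\Big(1-\frac t{30}\Big)^2d^2 .
$$
Normalizing $v$ projects it onto the unit ball, so it does not increase the distance to $a$. Finally, by the triangle inequality, subtracting $\Delta$ from $\lambda v$ moves its normalization by at most $2\|\Delta\|/\|\lambda v\|\le2\|\Delta\|$. ∎

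**Proof of Theorem 3.1.** Let $d$ and $d_+$ be the distances to $a$ before and after the step. The two lemmas, with $\Delta=t\zeta+\kappa\gamma$, give
$$
d_+\le(1-\delta)d+64t\rho+\big(64t\rho^2+2\kappa\|\gamma\|\big).
$$
Multiply by $2d_+$. On the three terms use, respectively, $2dd_+\le d^2+d_+^2$, then $128t\rho\,d_+\le\delta d_+^2+(64t\rho)^2/\delta$, and $2d_+\le4$. After subtracting $d_+^2$, we obtain
$$
d_+^2\le(1-\delta)d^2+(30\cdot64^2+256)\,t\rho^2+8\kappa\|\gamma\|. \qquad∎
$$

**Proof of Theorem 3.2.** In case (c), take $K=O(1)$ and $\varepsilon=O(p^{-4})$.

Cases (a) and (b) assume no bound on $\|W_S\|$. We obtain one from the matrix Chernoff inequality (Tropp, 2011, Theorem 2.2), in the following form. Let $X_1,\dots,X_p$ be positive semidefinite $n\times n$ matrices of norm at most $1$, let $S$ be a uniform $s$-subset, and put $\mu_0=\frac sp\|\sum_jX_j\|$. Then
$$
\mathbb P\Big(\Big\|\sum_{j\in S}X_j\Big\|\ge k\Big)\le n\,(e\mu_0/k)^k\qquad\text{for }k\ge\mu_0 .
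$$
Apply this to $w_jw_j^{\mathsf T}$ and to $a_ja_j^{\mathsf T}$, with $k=\log p$. Since $\mu_0=O(s/n)=O(1)$, both probabilities are $p^{-\omega(1)}$. So we may take $K^2=O(\log p)$ and $\varepsilon=O(p^{-4})$.

It remains to compare error terms. Since $C$ is only an upper bound, we may enlarge it so that $C\asymp p^{-1/3-\xi}$. Then
$$
\frac{s^2}{p^{1+6\xi}}\asymp C^6ps^2,\qquad\theta\asymp\frac{s}{np^2C^4}.
$$
Using $\nu\le C^2$, $\varepsilon=O(p^{-4})$ and $s<n\le p$, the error in (3) is
$$
\kappa\cdot O\!\left(K^{12}\,\frac{C^2s^3}{p}\Big(\frac1n+C^2\Big)\right)\le\kappa\cdot O\!\left(K^{12}\big(\theta+\sqrt\theta\big)\,\frac{s^2}{p^{1+6\xi}}\right).
$$
The factor $K^{12}(\theta+\sqrt\theta)$ is $O(1)$ in cases (b) and (c). In case (a) it is $O(\nu^{-2})$, because $\theta=O((\nu p)^{-2})$ and $K^{12}=O(p)$. ∎

## B. The restriction on the parameters

This section is not needed for Theorems 3.1 and 3.2.

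**The original argument requires $\theta=O(1)$.** Suppose $s^2/(np)=O(\max(C^3s^{3/2},C^4s^2))$. This remains true when $C$ is enlarged as above. If $nC^2\ge1$, then $pC^2\ge1$, so $\theta=O(1)$. Otherwise $sC^2<1$, and the maximum is $C^3s^{3/2}$. Squaring gives $s/(n^2p^2)=O(C^6)$, so $\theta=O(nC^2)=O(1)$.

**Non-negative codes are the relevant case.** Replacing $x$ by $-x$ negates $W^{\mathsf T}y$. With the ReLU and $b\ge0$, at most one of $x$ and $-x$ can give $\operatorname{supp}h=S$. A symmetric code therefore contradicts (A4) as well as (A2).

**Proof of Proposition 3.3.** Let both non-zero code entries equal $C=p^{-1/3-\xi}$, so $\nu=C^2$. Then $(nC^2)^2\le np^2C^4=2/\theta\to0$.

Let $a_1=e_1$. Choose unit vectors $a_2,\dots,a_p$ orthogonal to $e_1$ and $e_2$, with pairwise inner products $O(\sqrt{\log p/n})=o(1)$ and with $\|A\|=O(\sqrt{p/n})$. Normalized random sign vectors have both properties with positive probability. The first follows from Hoeffding's inequality and a union bound. The second holds because a random sign matrix of size at most $n\times p$ has norm $O(\sqrt n+\sqrt p)$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5).

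Put $\alpha=1/(9\sqrt n)$, let every bias be $C/2$, and set
$$
w_1=\sqrt{1-\alpha^2}\,e_1-\alpha e_2,\qquad w_j=\sqrt{1-81\alpha^2}\,a_j+9\alpha e_2\quad(j\ge2).
$$
The assumptions hold for large $p$:

- Each column is within $O(n^{-1/2})$ of its atom, and $\|A_S\|,\|W_S\|\le\sqrt2$.
- We have $\|W-A\|\le\|A\|/n+\sqrt{p/n}\le2\|A\|$, as (A7) requires.
- Uniformly in $j$ and $S$, $w_j^{\mathsf T}y=C(\mathbb 1_{j\in S}+o(1))$. So $\operatorname{supp}h=S$ always, and $h_j=(\frac12+o(1))C$ on $S$.
- With $\tau_j=w_j^{\mathsf T}a_j$, (A14) reads $|\nu\tau_j(\tau_j-1)+b_j^2|\le2\tau_j(1-\tau_j)$. Its left side is at most $C^2=o(1/n)$, and its right side has order $1/n$.

For $S=\{1,j\}$, the first two coordinates of $y$ and $r$ are
$$
y_1=(1+o(1))C,\qquad y_2=0,\qquad r_1=-(\tfrac12+o(1))C,\qquad r_2=(4+o(1))\alpha C .
$$
By (2), the first two coordinates of $G_1$ are $-(\frac34+o(1))C^2$ and $(2+o(1))\alpha C^2$. Those of $w_1-\kappa g_1$ are therefore
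$$
\sqrt{1-\alpha^2}+(\tfrac34+o(1))t\qquad\text{and}\qquad-\alpha\big(1+(2+o(1))t\big).
$$
Thus, for large $p$ and all $0<t\le3/2$, the tangent of the angle between $w_1$ and $a_1$ grows by a factor of at least $1+t/2$.

A unit vector at acute angle $\varphi$ from $a_1$ has squared distance $2-2(1+\tan^2\varphi)^{-1/2}$ from it. This is increasing in $\tan^2\varphi$, with derivative $1$ at zero. Consequently
$$
\|w_1^+-a_1\|^2-\|w_1-a_1\|^2\ \ge\ \frac{t\alpha^2}2\ \asymp\ \frac{\kappa C^2}{np}\ \asymp\ \theta\cdot\frac{\kappa}{p^{1+6\xi}} .
$$
For $s=2$, inequality (4) permits an increase of only $O(\kappa/p^{1+6\xi})$. Since $\theta\to\infty$, it fails. ∎
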